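\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}
\title{One Source-Adapted Distortion Measure Makes the Perception-Distortion Tradeoff Arbitrarily Small Across Linear Gaussian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The perception-distortion tradeoff is widely taken to mean that minimizing a full-reference distortion measure must cost realism, however the measure is designed. We prove that a single measure can make this cost arbitrarily small for all linear inverse problems with Gaussian noise at once, over any compact range of positive signal-to-noise ratios. Given an image distribution with a density on $[0,1]^d$ and $\varepsilon>0$, we construct a squared distance between continuous, injective features for which, in each of these problems, every minimizer is within $\varepsilon$ of the image distribution in total variation. Its mean-square error also exceeds the lowest one compatible with perfect perceptual quality by at most $\varepsilon$. The measure depends on the image distribution, but not on the blur, mask or noise level. For realism in the Wasserstein sense, we give a random feature distance that does not depend on the image distribution either. At fine enough resolution, its minimizers approximate posterior sampling whenever the posterior mean has no atoms. Finally, we identify an obstacle that remains: for worst-case sources in Gaussian denoising, a bounded continuous measure that is not adapted to the source can ensure realism only if it is minimized to a precision exponentially small in the number of pixels.
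\end{abstract}

\section{Introduction}

Restoration algorithms are trained and compared using full-reference distortion measures. These measures have been redesigned many times, in the hope that lower distortion would come to mean more realistic images \cite{ssim,johnson,lpips,qiu}. Blau and Michaeli \cite{blau} argued that this hope is misplaced. They identified perceptual quality with the closeness of the output distribution to that of natural images, and concluded that it conflicts with every distortion measure.

The word ``every'' rests on Theorem~1 of \cite{blau}. It states that when the degradation is not invertible, the minimizers of a measure cannot reproduce the source distribution \emph{exactly} throughout a neighborhood of the joint law of image and measurement. This gives no lower bound on the size of the deviation. It also lets the image distribution vary. The motivation given in \cite{blau} is more concrete: one would like to use the same loss for different noise levels and for different tasks, such as deblurring, inpainting and super-resolution. In that situation the image distribution is fixed, and the question is how much realism the \emph{best} distortion measure has to give up.

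In this paper we answer that question for linear degradations with Gaussian noise: it has to give up arbitrarily little. Fix a source with a density, a compact range of positive signal-to-noise ratios, and $\varepsilon>0$. Theorem~\ref{thm:main} provides one measure that serves every linear operator in that range. All of its minimizers produce images that an ideal observer can tell from real ones with probability at most $\frac12+\frac\varepsilon2$. They are also as accurate as perfect realism allows, up to $\varepsilon$, according to any continuous criterion chosen in advance. The measure is a squared distance between features, like the VGG and LPIPS losses, and it vanishes only on identical images. No adversarial term or distribution constraint is involved.

We then ask whether the measure has to know the source. In the weaker Wasserstein sense it does not. Theorem~\ref{thm:universal} gives an explicit random feature distance whose minimizers approximate posterior sampling, provided that the posterior mean is not concentrated at the resolution of the features.

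These are existence results, and we do not propose the measures as training losses. Theorem~\ref{thm:precision} shows one reason for caution. For every bounded continuous measure chosen without knowledge of the source, there is a denoising problem in which an estimator is optimal up to an exponentially small error and yet almost never produces anything close to a valid image.

\section{Distortion measures and realism}

We first describe the closest earlier work and the ideas that we borrow.

\subsection{The tradeoff for a given measure}
Besides the theorem discussed above, \cite{blau} shows that the perception-distortion function is non-increasing, that it is convex for convex divergences, and that posterior sampling attains perfect perceptual quality at twice the minimum mean-square error (MSE). Freirich, Michaeli and Meir \cite{freirich21} determined the whole curve for the MSE and the Wasserstein-2 distance, and expressed its perfect-perception endpoint as an optimal transport problem. Finite alphabets are treated in \cite{freirich24}, and the extension to compression is surveyed in \cite{chen}. In these works the distortion measure is given, whereas we optimize over it.

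Ohayon, Michaeli and Elad \cite{ohayon} proved that a deterministic estimator must have a large Lipschitz constant to come close to posterior sampling, and observed that such estimators can imitate stochastic ones. Our minimizers are of this erratic kind. Simultaneous optimal transport \cite{wangzhang,gazdieva} seeks one \emph{map} that sends several distributions to a common target under explicit constraints. We seek one \emph{loss} whose unconstrained minimizers all have nearly the same distribution.

\subsection{Designing the measure}
Wasserstein distortion \cite{qiu} combines fidelity and realism in one measure by comparing locally pooled feature statistics. More generally, designing a loss to have a prescribed minimizer is the subject of scoring rules and property elicitation \cite{savage,lambert}, where it is well known that a real-valued report can encode much additional information \cite{frongillo}. Perturb-and-MAP methods \cite{pam} sample by optimizing an objective that is randomized anew for each sample. Theorem~\ref{thm:universal} combines these two ideas, with the randomness drawn only once.

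The proof of Theorem~\ref{thm:main} uses four classical devices. They are the replacement of randomized decisions by deterministic ones \cite{dww}, the equidistribution of rapidly varying phases \cite{engel}, the one-time pad \cite{shannon}, and Runge-type approximation, which was used in \cite{enciso} to prescribe the local maxima of solutions of the heat equation.

\section{Problem formulation}

Images are points of $\X=[0,1]^d$. An image $X\sim p_X$ is observed through a measurement $Y$. An estimator is any conditional distribution $p_{\hat X|Y}$ on $\X$, with $X$ and $\hat X$ independent given $Y$. As in \cite{blau}, the estimator may depend on the degradation. A distortion measure is a function $\Delta\ge0$ on $\X\times\X$ that vanishes on the diagonal, and all measures below are continuous. We write
\begin{equation}
D_{\min}^\Delta=\inf_{p_{\hat X|Y}}\E[\Delta(X,\hat X)],\qquad
D_{\max}^\Delta=\inf_{p_{\hat X|Y}:\ p_{\hat X}=p_X}\E[\Delta(X,\hat X)].
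\end{equation}
A \emph{minimizer} of $\Delta$ is an estimator that attains $D_{\min}^\Delta$. Minimizers exist, and they are the estimators whose output almost surely minimizes $z\mapsto\E[\Delta(X,z)|Y]$. The perception-distortion function $P(D)$ is the infimum of $\dTV(p_X,p_{\hat X})$ over estimators with mean distortion at most $D$. The best success probability in a real-versus-fake test is $\frac12+\frac12\dTV(p_X,p_{\hat X})$.

There are two uninteresting ways to make $P$ vanish. A measure may be indifferent between estimators, as $\Delta\equiv0$ is, or it may favor realistic images that are unrelated to the input. We rule out both by requiring that \emph{every} minimizer be realistic, and also accurate according to an external reference measure. In addition, we restrict the form of $\Delta$.

\begin{definition}
A \emph{feature distortion} is a measure $\Delta(x,\hat x)=\|\phi(x)-\phi(\hat x)\|^2$, where $\phi$ is a continuous injective map from $\X$ to a finite-dimensional Euclidean space.
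\end{definition}

\begin{definition}
A source $p_X$ is \emph{non-degenerate} if it has no atoms and the only entire function on $\CC^d$ that vanishes $p_X$-almost everywhere is zero.
\end{definition}

Every source with a density is non-degenerate, since the real zeros of a nonzero entire function have Lebesgue measure zero. The density need not be smooth or have full support.

\begin{definition}
A \emph{linear Gaussian degradation} is a measurement $Y=AX+W$, where $A$ is a real matrix with $d$ columns and any number of rows, and $W\sim\mathcal N(0,I)$ is independent of $X$.
\end{definition}

Gaussian noise with any positive definite covariance is covered by whitening, so the operator norm $\|A\|$ plays the role of a signal-to-noise ratio. There is no condition on the rank of $A$. Denoising, and noisy deblurring, inpainting, super-resolution and tomography, are all of this form.

\section{One measure for all linear Gaussian degradations}

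Our main result is the following (the proof is in Appendix~\ref{ap:main}).

\begin{theorem}\label{thm:main}
Let $p_X$ be a non-degenerate source on $[0,1]^d$, let $\rho$ be a continuous reference distortion measure, and let $T\ge1$ and $\varepsilon>0$. There is a feature distortion $\Delta$, depending only on $(p_X,\rho,T,\varepsilon)$, with the following property. For every linear Gaussian degradation with $1/T\le\|A\|\le T$, every minimizer $\hat X$ of $\Delta$ satisfies
\begin{equation}
\dTV(p_X,p_{\hat X})\le\varepsilon
\qquad\text{and}\qquad
\E[\rho(X,\hat X)]\le D^\rho_{\max}(A)+\varepsilon ,
\end{equation}
where $D^\rho_{\max}(A)$ is the value of $D^\rho_{\max}$ for that degradation.
\end{theorem}

For this measure, $P(D)\le\varepsilon$ for all $D\ge D^\Delta_{\min}$ and all these degradations. Thus the unattainable region of \cite{blau} has no minimal height that is valid for all measures, even if an adversary picks $A$ from the range after seeing the measure. If $\rho$ is the squared error, the factor-two bound of \cite{blau} shows that the minimizers of $\Delta$ have at most twice the minimum MSE, plus $\varepsilon$. Taking $T=1/\varepsilon\to\infty$ gives one sequence of measures that works in the limit for every $A\ne0$. None of this contradicts Theorem~1 of \cite{blau}, and we make no claim about $\varepsilon=0$.

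\subsection{The difficulty}
For a single degradation, a natural approach is to add to $\rho$ a penalty on the output, namely the Lagrange multiplier of the constraint $p_{\hat X}=p_X$. However, this penalty depends on $A$, and the measure sees only $x$ and $\hat x$. One could make the estimator report $A$ in the low-order bits of $\hat x$, and let the measure reward an honest report. An ideal observer would then read the report and recognize the image as fake. So the output must convey $A$ to the measure, although its distribution must hardly depend on $A$.

\subsection{How the measure works}
The estimator is made to report $A$ in encrypted form. The key is a rapidly oscillating function of the measurement, so the report looks like uniform noise. The measure does not see the measurement, but its \emph{posterior expectation} depends on it, and we arrange for this expectation to perform the decryption. The main tool is already visible in one dimension.

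\begin{example}
Let $Y=aX+W$ be scalar and let $\theta=aY$. The likelihood is proportional to $\ell(x)=\exp(\theta x-a^2x^2/2)$, which is an entire function of $x$. At the complex point $\xi=L+iL'$,
\begin{equation}
\log|\ell(\xi)|=L\theta+\tfrac12(L'^2-L^2)a^2,\qquad \arg\ell(\xi)=L'(\theta-La^2).
\end{equation}
Comparing the moduli at several such points reveals $\theta$ and $a^2$. The phase, in contrast, is nearly uniform when $L'$ is large, whatever the value of $a\neq0$.
\end{example}

Up to a common positive factor, such complex values can be approximated by posterior means of features of the real image (Lemma~\ref{lem:runge}). We use their moduli to select the coarse content of the output and the encrypted report. Their phases supply the remaining fine detail.

\section{Measures that are not adapted to the source}

\subsection{Posterior sampling by distortion minimization}
Let $X^*=\E[X|Y]$ be the posterior mean, let $X^{**}$ be an independent copy of it, and put
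\begin{equation}
\chi(t)=\PP(\|X^*-X^{**}\|_\infty\le t).
\end{equation}
Let $\tilde X$ denote the posterior sampler, $p_{\tilde X|Y}=p_{X|Y}$. We write $W_1$ for the Wasserstein-1 distance under the maximum norm. The next result allows arbitrary sources and degradations (the proof is in Appendix~\ref{ap:universal}).

\begin{theorem}\label{thm:universal}
Let $n\ge1$ be an integer, let $0<t\le1/n$, and set $m=(n+1)^d$ and $\eta=t^2/(n^2m^3)$. There is a random feature distortion $\Delta\le1$, whose law depends only on $(d,n,t)$, with the following property. For every $p_{X,Y}$ with $X\in[0,1]^d$, all estimators with $\E[\Delta(X,\hat X)]\le D^\Delta_{\min}+\eta$ satisfy
\begin{equation}
W_1(p_{X,\hat X},\,p_{X,\tilde X})\le\mathcal E,
\end{equation}
where $\mathcal E$ is a random variable whose mean over the draw of $\Delta$ is at most $C_0/n+m\sqrt{\chi(t)}$, and $C_0$ is an absolute constant.
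\end{theorem}

Since $p_{\tilde X}=p_X$, the same bound holds for $W_1(p_X,p_{\hat X})$. If $X^*$ has no atoms, then $\chi(t)\to0$ as $t\to0$, so the error is made arbitrarily small by choosing $n$ large and then $t$ small. Some condition of this kind is necessary: when $Y$ is constant, every measure has a constant minimizer.

\subsection{The required precision}
Suppose that one pixel of $X^*$ has a density bounded by $\beta\ge1$, so that $\chi(t)\le2\beta t$. The choice $t=1/(\beta n^2m^2)$ gives mean error $O(1/n)$, with optimization tolerance
\begin{equation}\label{eq:tolerance}
\eta=\beta^{-2}n^{-6}(n+1)^{-7d}.
\end{equation}
This is exponentially small in $d$. No measure that ignores the source avoids such a dependence (the proof is in Appendix~\ref{ap:precision}).

\begin{theorem}\label{thm:precision}
For every $\sigma>0$ there are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. Let $\Delta$ be a continuous, possibly random, distortion measure with values in $[0,1]$. There is a source with a density such that for $Y=X+\sigma W$, with probability at least $\frac12$ over the draw of $\Delta$, some estimator satisfies
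\begin{equation}
\E[\Delta(X,\hat X)]\le D^\Delta_{\min}+2^{-d}
\qquad\text{and}\qquad
\PP\big(\dist(\hat X,\operatorname{supp}p_X)\ge c\sqrt d\,\big)\ge1-2^{2-d}.
\end{equation}
\end{theorem}

Here $\dist$ is the Euclidean distance, so the output differs from every valid image by a fixed root-mean-square amount per pixel. For the sources used in the proof, $\beta$ can be taken to depend only on $\sigma$. On this family, Theorems~\ref{thm:universal} and~\ref{thm:precision} therefore agree up to the constant in the exponent. The largest tolerance at which a source-independent measure can guarantee a fixed, sufficiently small $W_1$ error is $e^{-\Theta(d)}$.

\section{Conclusion}
For a fixed source with a density, and linear Gaussian degradations in a compact range of positive signal-to-noise ratios, the severity of the perception-distortion tradeoff is a property of the chosen measure. One feature distance makes it arbitrarily small for all these degradations together, against an ideal observer. Any uniform lower bound in this setting must therefore restrict the measure, for example through its smoothness or complexity, or allow for imperfect optimization. We proved a bound of the second kind for measures that are not adapted to the source. Theorem~\ref{thm:main} gives no control on the dimension or the modulus of continuity of the features, and it remains open how simple they can be.

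\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

After some conventions and two lemmas, the proof has four steps.
\begin{enumerate}
\item We choose a deterministic coarse estimate $C$ that is accurate and has nearly the right distribution.
\item We encrypt a description of $A$ into a nearly uniform word $R$. Given $R$, the estimate $C$ can be computed from $A^\top Y$ alone.
\item We build linear functionals of the likelihood whose maximization yields $C$, $R$, some nearly uniform signs $S$ and a nearly uniform angle.
\item We identify these data with an image, and realize the functionals by features.
\end{enumerate}

\subsection{Conventions}
Write $\mu=p_X$, and rescale so that $\rho\le1$. The statistic $\theta=A^\top Y$ is sufficient, and the law of $(X,\theta)$ depends only on $A^\top A$. Hence so does the set of attainable laws $p_{X,\hat X}$. Replacing $A$ by $(A^\top A)^{1/2}$, we may assume that $A$ lies in the compact set $\mathcal A$ of symmetric positive semidefinite $d\times d$ matrices with $1/T\le\|A\|\le T$.

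Let $\Omega=\R^d\times\mathcal A$. For $\omega=(y,A)\in\Omega$ put $\theta=Ay$ and
\begin{equation}
\ell_\omega(\xi)=\exp\big(\theta^\top\xi-\tfrac12\xi^\top A^2\xi\big)\quad(\xi\in\CC^d),\qquad Z(\omega)=\int\ell_\omega\,d\mu .
\end{equation}
The posterior at $\omega$ is $\ell_\omega\,d\mu/Z(\omega)$. We write $\PP_A$ and $\E_A$ for probability and expectation under the degradation $A$, with $\omega=(Y,A)$. The density of $Y$ is jointly continuous in $(y,A)$.

Fix a small $\delta>0$. The symbol $O(\delta)$ denotes a quantity bounded by $\delta$ times a constant that depends only on $d$, uniformly in $A$. A set $K\subset\Omega$ is \emph{large} if it is compact and $\PP_A(K)\ge1-O(\delta)$ for all $A$. We will shrink a large set a number of times that depends only on $d$. A function is \emph{locally constant on $K$} if it is constant in an $\Omega$-neighborhood of each point of $K$.

A closed set $\Omega'\subset\Omega$ is \emph{thin} if $\PP_A(\Omega')=0$ for all $A$. A large set can be shrunk to avoid a thin set. Indeed, take nonnegative $w_k\in C_c(\Omega\setminus\Omega')$ increasing to the indicator of $\Omega\setminus\Omega'$. The continuous functions $A\mapsto\E_Aw_k$ increase to $1$, uniformly by Dini's theorem, so we may intersect with the support of a suitable $w_k$.

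\subsection{Two lemmas}
Let $\TT=\R/\Z$, with Lebesgue measure $|\cdot|$. A sequence of Borel maps $\psi_L:\Omega\to\TT$ is \emph{fast} on an open set $G$ if there is a continuous, nowhere vanishing $V:G\to\R^d$ with the following property. On each open set with compact closure in $G$, the map $\psi_L$ is $C^1$ in $y$ for large $L$, and $L^{-1}\nabla_y\psi_L\to V$ uniformly.

\begin{lemma}\label{lem:fast}
Let $\psi_L$ be fast on $G$.

(a) For $w\in C_c(G)$ we have $\E_A[w\,(\mathbf 1\{\psi_L\in I\}-|I|)]\to0$, uniformly in $A$ and in Borel sets $I\subset\TT$. The convergence also holds, uniformly in $A$, when $I$ is the arc $[a(\omega),b(\omega))$ for fixed continuous functions $a\le b\le a+1$.

(b) Let $K\subset G$ be large, and let $H$ be a finite-valued Borel function that is locally constant on $K$. For large $L$ and all $A$, the law of $(H,\psi_L)$ is within $O(\delta)$ in total variation of the product of the law of $H$ and Lebesgue measure.
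\end{lemma}

\begin{proof}
(a) We may take $w\ge0$, absorb the density of $Y$ into $w$, and integrate against $dy$. Fix a small $\delta'>0$. By a finite partition of unity, split $w$ into pieces. Each piece is supported in a box with compact closure in $G$, on which some component $V_i$ is within a factor $1\pm\delta'$ of a nonzero constant. Consider one piece, again called $w$, and freeze all variables except $y_i$. For large $L$, the image of $w\,dy_i$ under $\psi_L$ has density
\[
\alpha\longmapsto\sum_{y_i:\ \psi_L=\alpha}\frac{w}{|\partial_{y_i}\psi_L|}.
\]
By the mean value theorem, consecutive solutions of $\psi_L=\alpha$ in the box are $(1+O(\delta'))/|\partial_{y_i}\psi_L|$ apart, and this spacing tends to zero uniformly. Up to a factor $1+O(\delta')$, the density is thus a Riemann sum. Since $w$ is uniformly continuous, the density equals $(1+O(\delta'))\int w\,dy_i+o(1)$, uniformly in $\alpha$ and the frozen variables. Integrate over the other coordinates of $y$ and add the pieces. The total error is $O(\delta')\int w\,dy+o(1)$, and $\delta'$ is arbitrary.

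For a varying arc, split $w$ into pieces on whose supports $a$ and $b$ vary by at most $\delta'$. On each piece the arc lies between two fixed arcs whose lengths differ by $O(\delta')$, and the first claim applies to these.

(b) Take a continuous $w:\Omega\to[0,1]$ that equals $1$ on $K$ and has compact support in the part of $G$ where $H$ is locally constant. Apply (a) to the continuous functions $w\mathbf 1\{H=h\}$, and use $\E_A[1-w]=O(\delta)$.
\end{proof}

Call a relatively open set $U\subset\X$ \emph{determining} if no nonzero entire function vanishes $\mu$-almost everywhere on $U$.

\begin{lemma}\label{lem:runge}
Let $U$ be determining, let $\Omega_0\subset\Omega$ be compact, and let $F(\omega)=\int\ell_\omega\,d\beta$, where $\beta$ is a compactly supported complex measure on $\CC^d$. Then $F$ can be approximated uniformly on $\Omega_0$, together with its $y$-gradient, by functions $\omega\mapsto\int f\ell_\omega\,d\mu$ with complex $f\in C_c(U)$.
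\end{lemma}

\begin{proof}
Regard a function and its gradient as an element of $C(\Omega_0;\CC^{1+d})$. A continuous linear functional on this space is given by complex measures $\nu_0,\dots,\nu_d$ on $\Omega_0$. The function
\[
u(\xi)=\int\ell_\omega(\xi)\,d\nu_0(\omega)+\sum_{i=1}^d\int\partial_{y_i}\ell_\omega(\xi)\,d\nu_i(\omega)
\]
is entire. Suppose that the functional annihilates all the proposed approximants. Then $\int fu\,d\mu=0$ for every $f\in C_c(U)$, so $u=0$ almost everywhere on $U$, and hence $u\equiv0$. The value of the functional at $F$ is $\int u\,d\beta=0$. The Hahn--Banach theorem gives the claim.
\end{proof}

Since $\ell_\omega$ is real on $\X$, taking real parts shows that $\re F$ can be approximated using real $f$.

\subsection{Step 1: A coarse estimate}
Partition $\X$ into finitely many Borel cells $Q_c$, $c\in\mathcal C$, with points $z_c$ such that $|\rho(x,z)-\rho(x,z_c)|\le\delta$ for all $x$ and all $z\in Q_c$. Put $\mu_c=\mu(Q_c)$. We claim that there is a probability vector $(\gamma_c(\theta,A))_{c\in\mathcal C}$, continuous in $(\theta,A)$, such that for all $A$,
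\begin{equation}\label{eq:gamma}
\sum_c|\E_A\gamma_c-\mu_c|<\delta,\qquad\sum_c\E_A[\gamma_c\,\rho(X,z_c)]<D^\rho_{\max}(A)+2\delta .
\end{equation}

First, $D^\rho_{\max}(A)$ is continuous. Let $\tau$ be the total variation distance between the laws of $(X,Y)$ under $A$ and $A'$, which tends to zero as $A'\to A$. If an estimator has output law $\mu$ under one of them, then under the other its output law is within $\tau$ of $\mu$. It can be corrected by changing the output with probability at most $\tau$. Hence $|D^\rho_{\max}(A)-D^\rho_{\max}(A')|\le2\tau$.

Now fix $A_0$, and take an estimator based on $\theta$ with output law $\mu$ and reference distortion below $D^\rho_{\max}(A_0)+\delta/2$. Approximate its vector of cell probabilities in $L^1(\PP_{A_0})$ by a continuous probability vector depending on $\theta$. This gives \eqref{eq:gamma} at $A_0$. Since $\theta=A^2X+AW$ is continuous in $A$, the inequalities persist near $A_0$. They are convex in $\gamma$, so a finite partition of unity on $\mathcal A$ proves the claim.

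The sequence $\psi_L=L\|\theta\|^2\bmod1$ is fast off the thin set $\{\theta=0\}$, with $V=2A^2y$. Cut $\TT$ into consecutive arcs of lengths $\gamma_c(\theta,A)$, and let $C$ be the index of the arc that contains $\psi_L$. Let $w\in C_c(\{\theta\ne0\})$ take values in $[0,1]$ and equal $1$ on a large set. Apply Lemma~\ref{lem:fast}(a) with the weights $w$ and $w\,\E[\rho(X,z_c)|\omega]$. For large $L$ we obtain
\begin{equation}\label{eq:C}
\sum_c|\PP_A(C=c)-\mu_c|=O(\delta),\qquad\E_A[\rho(X,z_C)]\le D^\rho_{\max}(A)+O(\delta).
\end{equation}
By the same lemma, for large $L$ the distance from $\psi_L$ to the nearest endpoint of an arc is less than $\delta/|\mathcal C|$ with probability $O(\delta)$. Fix such an $L$. Removing these points leaves a large set $K\subset\{\theta\ne0\}$ on which $C$ is locally constant. Note that $C$ is a function of $(\theta,A)$.

\subsection{Step 2: Encrypting the degradation}
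Let $\mathcal V$ consist of the vectors $0$, $e_i$ and $e_i+e_j$ for $1\le i\le j\le d$. For $v\in\mathcal V$ put $q_v=\|A(\theta+v)\|^2$. These numbers determine $A$, because
\[
2(A^2)_{ij}=q_{e_i+e_j}-q_{e_i}-q_{e_j}+q_0 .
\]
The compact sets $K\cap\{C=c\}$ therefore have disjoint images under the continuous map $(\theta,(q_v)_v)$. So there is $h>0$ with the following property.
\begin{equation}\label{eq:separation}
\text{Two points of $K$ at which every $\theta_i$ and every $q_v$ differ by at most $h$ have the same $C$.}
\end{equation}
Define the message $M_v=\lfloor q_v/h\rfloor$, and fix an integer $N\ge2$ exceeding all values of the $M_v$ on $K$. For each $A$, the function $q_v$ is a non-constant polynomial in $y$. The sets $\{q_v\in h\Z\}$ are thus thin, and we shrink $K$ to avoid them.

Let the key $\kappa=(\kappa_v)_{v\in\mathcal V}$ consist of the first $|\mathcal V|$ base-$N$ digits of $L\|\theta\|^2\bmod1$, with a new value of $L$. Define
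\[
R_v=M_v+\kappa_v\bmod N .
\]
Apply Lemma~\ref{lem:fast}(b) with $H=(C,M\bmod N)$. For large $L$, up to an error $O(\delta)$ in total variation, $\kappa$ is uniform and independent of $H$. Up to the same error, $R$ is uniform on $\Z_N^{\mathcal V}$ and independent of $C$. Fix such an $L$, and shrink $K$ to avoid the thin set where $\kappa$ is discontinuous.

Let $J$ be the point of the grid $\tau\Z^d$ nearest to $\theta$, where $0<\tau\le h$. Since $\kappa$ depends only on $\theta$, the compact sets $\theta(K\cap\{\kappa=k\})$ are disjoint. For small $\tau$, the key is therefore a function $\kappa(J)$ on $K$. Also, $q_v$ is bounded away from $h\Z$ on $K$, so for small $\tau$ we have
\begin{equation}\label{eq:probe}
hM_v<\|A(J+v)\|^2<h(M_v+1)\qquad\text{on }K .
\end{equation}
In particular, $A(J+v)\ne0$. Fix such a $\tau$. The sets $\{\theta_i\in\tau(\Z+\frac12)\}$ are thin, because for each $A$ the linear function $y\mapsto\theta_i$ is either non-constant or identically zero. Shrink $K$ to avoid them, and let $\mathcal J$ be the finite set of values of $J$ on $K$.

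On $K$, the pair $(J,R)$ determines $\kappa$, hence $M$, and hence $C$ by \eqref{eq:separation}. We can thus write $C=c(J,R)$ on $K$, for some function $c:\mathcal J\times\Z_N^{\mathcal V}\to\mathcal C$. All of $C,M,\kappa,R,J$ are locally constant on $K$.

\subsection{Step 3: Linear functionals of the likelihood}
Let $\eta>0$. For $v\in\mathcal V$, $j\in\mathcal J$ and $0\le m<N$, put $L_m=\sqrt{L^2+2\eta Lm}$ and
\begin{equation}
t_{v,j,m}(\omega)=\exp\!\Big(-\tfrac L2\big(\|j\|^2+\eta h\,m(m+1)\big)\Big)\ \ell_\omega\big((L+iL_m)(j+v)\big).
\end{equation}
A direct calculation gives
\begin{align}
\tfrac1L\log|t_{v,j,m}|&=\theta^\top v+\Big[\theta^\top j-\tfrac12\|j\|^2\Big]+\eta\Big[m\|A(j+v)\|^2-\tfrac h2m(m+1)\Big],\label{eq:modulus}\\
\arg t_{v,j,m}&=L_m\Big(\theta^\top(j+v)-L\|A(j+v)\|^2\Big).\label{eq:phase}
\end{align}
On $K$, the first bracket in \eqref{eq:modulus} is uniquely maximized at $j=J$, with a gap that is bounded below by compactness. Fix $\eta$, independently of $L$, so small that the second bracket cannot overturn this gap. For $j=J$, passing from $m-1$ to $m$ adds $\|A(J+v)\|^2-hm$ to the second bracket. By \eqref{eq:probe}, its unique maximizer is $m=M_v$.

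Consequently, on a fixed neighborhood of $K$, the term $t_v:=t_{v,J,M_v}$ exceeds all other terms with the same $v$ in modulus by a factor exponential in $L$. By \eqref{eq:phase}, the sequence $(\arg t_v)/2\pi$ is fast near $K$, with $V=A(J+v)/2\pi\neq0$.

We now treat the vectors $v$ one at a time, fixing a separate large $L$ for each. Let $S_v\in\{\pm1\}$ be the sign of $\re t_v$ near $K$, and set it to $1$ elsewhere. Apply Lemma~\ref{lem:fast}(b), with $H$ consisting of $C$, $R$ and the earlier signs. Up to an error $O(\delta)$, the sign $S_v$ is uniform and independent of $H$. Moreover, the points with $|\cos\arg t_v|<\delta$ have probability $O(\delta)$. We remove them from $K$, so that $S_v$ is locally constant on $K$. For $r\in\Z_N$ define
\begin{equation}
F_{v,r}=\re\sum_{(j,m):\ m+\kappa_v(j)\equiv r\ (\mathrm{mod}\ N)}t_{v,j,m}.
\end{equation}
The term $t_v$ occurs in $F_{v,R_v}$, and $S_v\re t_v\ge\delta|t_v|$ on $K$. We take $L$ so large that the moduli of all other terms sum to less than $\delta|t_v|/3$. Then, on $K$, the pair $(R_v,S_v)$ is the unique maximizer of $sF_{v,r}$ over $(r,s)\in\Z_N\times\{\pm1\}$.

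Let $\Lambda=\mathcal C\times\Z_N^{\mathcal V}\times\{\pm1\}^{\mathcal V}$ be the set of labels $\lambda=(c,r,s)$, and let $\nu(\lambda)=\mu_c(2N)^{-|\mathcal V|}$. By \eqref{eq:C} and the above, the label $\lambda^*=(C,R,S)$ has a law within $O(\delta)$ of $\nu$, for every $A$.

With one last parameter $L$, which we leave free for now, define for $c\in\mathcal C$ and $r\in\Z_N^{\mathcal V}$
\begin{equation}
\Gamma_{c,r}=\sum_{j\in\mathcal J:\ c(j,r)=c}t_{0,j,0}.
\end{equation}
Take a relatively compact open neighborhood $G$ of $K$, independent of $L$, so small that the following hold on $\overline G$: the functions $J$ and $\lambda^*$ are locally constant, $J$ is the unique nearest grid point, $C=c(J,R)$, and $AJ\ne0$. For $j\ne J$, the ratio $t_{0,j,0}/t_{0,J,0}$ and its $y$-gradient tend to zero uniformly on $\overline G$ as $L\to\infty$. It follows that for large $L$ we have $\Gamma_{C,R}\ne0$ and $|\Gamma_{C,R}|>|\Gamma_{c,R}|$ for all $c\ne C$. It also follows that $(\arg\Gamma_{C,R})/2\pi$ is fast on $G$.

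Regard $(\R\times\CC)^\Lambda$ as a real Euclidean space. Let $\sigma(\lambda,\alpha)$ be the vector whose block $\lambda$ is $(1,e^{2\pi i\alpha})$ and whose other blocks vanish. The map $\sigma$ is injective on $\Lambda\times\TT$, and $\|\sigma\|^2=2$. For $\zeta>0$, let $\Phi(\omega)$ be the vector with blocks
\begin{equation}
\Phi_{(c,r,s)}(\omega)=\frac1{Z(\omega)}\Big(\sum_{v}s_vF_{v,r_v}(\omega),\ \zeta\,\Gamma_{c,r}(\omega)\Big).
\end{equation}
Then
\[
\max_\alpha\langle\sigma((c,r,s),\alpha),\Phi\rangle=\frac1Z\Big(\sum_vs_vF_{v,r_v}+\zeta|\Gamma_{c,r}|\Big).
\]
On $K$, the sum over $v$ is uniquely maximized at $(r,s)=(R,S)$, with a gap bounded below. For each large $L$, choose $\zeta$ so small that the last term cannot overturn this gap. The last term then selects $c=C$. All these inequalities are strict on a compact set, which gives the following.

\medskip\noindent
$(\ast)$\quad For $\omega\in K$ and every vector $\Phi'$ sufficiently close to $\Phi(\omega)$, uniformly on $K$, the function $\langle\sigma(\lambda,\alpha),\Phi'\rangle$ has a unique maximizer. Its label is $\lambda^*$, and $2\pi\alpha$ is the argument of the complex entry of $\Phi'$ in block $\lambda^*$.

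\subsection{Step 4: The features}

\subsubsection*{A small determining set}
Since $\mu$ has no atoms, $\X$ is covered by finitely many relatively open balls whose closed doubles each have mass at most $\delta$. One of these balls is determining. Otherwise, a product of finitely many nonzero entire functions would vanish $\mu$-almost everywhere, contrary to non-degeneracy. Call this ball $U$ and its closed double $U'$.

\subsubsection*{Identifying images with labels and angles}
Two standard Borel spaces carrying atomless measures of the same positive finite mass admit a measure-preserving Borel isomorphism \cite[Theorem 17.41]{kechris}. Apply this to each cell $Q_c$ of positive mass and to the part of $(\Lambda\times\TT,\nu\otimes|\cdot|)$ whose labels have first entry $c$. We obtain an injective map $\iota$, defined $\mu$-almost everywhere, that carries $\mu$ to $\nu\otimes|\cdot|$. By Lusin's theorem, there is a compact set $E\subset\X\setminus U'$ with $\mu(E)\ge1-2\delta$ on which $\iota$ is defined and continuous.

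Extend $\sigma\circ\iota$ from $E$ to a continuous map $g$ from $\X$ into the convex hull of the range of $\sigma$. This is possible by Tietze's theorem, followed by the nearest-point projection onto that compact convex set. Put
\begin{equation}
b(z)=\Big(\sqrt{2-\|g(z)\|^2},\ \dist(z,E),\ \dist(z,E)\,z\Big)\in[0,\infty)^{d+2}.
\end{equation}
The map $b$ vanishes exactly on $E$ and is injective off $E$, while $g$ is injective on $E$. Hence $(g,b)$ is injective. Its squared norm is at least $2$, with equality on $E$.

\subsubsection*{Prescribing the posterior mean}
Let $\phi_0=(g,b)+f$, where $f$ is a continuous vector-valued function with compact support in $U$. Write its posterior mean as $\bar\phi_0(\omega)=(\Phi'(\omega),b'(\omega))$. Every real coordinate of
\[
Z(\omega)\,\big(\Phi(\omega),-1,\dots,-1\big)-\int(g,b)\,\ell_\omega\,d\mu
\]
is the real part of a function of the type in Lemma~\ref{lem:runge}. Since $Z$ is positive and smooth, we can choose $f$ so that $\bar\phi_0$ and its $y$-gradient approximate those of $(\Phi,-1,\dots,-1)$ on $\overline G$ as closely as we wish.

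Let $2\pi\alpha^*$ be the argument of the complex entry of $\Phi'$ in block $\lambda^*$, with $\alpha^*=0$ if that entry vanishes. For each large $L$, choose $f$ so that three conditions hold: $(\ast)$ applies to $\Phi'$ on $K$; all coordinates of $b'$ are at most $-\frac12$ on $K$; and on $G$ the $y$-gradient of $2\pi\alpha^*$ exists and is within $1$ of that of $\arg\Gamma_{C,R}$. As a sequence in $L$, the angle $\alpha^*$ is then fast on $G$. By Lemma~\ref{lem:fast}(b), we can fix $L$, and with it $f$, so that for all $A$,
\begin{equation}\label{eq:law}
\dTV\big(\text{law of }(\lambda^*,\alpha^*),\ \nu\otimes|\cdot|\big)=O(\delta).
\end{equation}

\subsubsection*{Keeping the output away from $U$}
We have no control over $\phi_0$ on $U$, so we add features that penalize outputs there. Let $w:\X\to[0,1]$ be continuous, equal to $1$ on $U$ and to $0$ off $U'$. For $B\ge1$ and $k\in\R^d$ put
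\begin{equation}
\phi_1(z)=B\,w(z)\,e^{ik^\top z}\,(1,z)\in\CC^{d+1},\qquad\phi=(\phi_0,\phi_1).
\end{equation}
Where $w>0$, the vector $\phi_1(z)$ is nonzero and determines $z$. Where $w=0$, we have $\phi_1=0$ and $\phi_0=(g,b)$. So $\phi$ is continuous and injective, and it defines our feature distortion $\Delta$.

Given $B$, we can choose $k$ so that the posterior mean $\bar\phi_1$ is as small as we wish, uniformly on $K$. Indeed, if $k\sim\mathcal N(0,s^2I)$ and $u$ is a bounded real function, then
\[
\E_k\Big|\int e^{ik^\top x}u(x)\,d\mu(x)\Big|^2=\iint e^{-s^2\|x-x'\|^2/2}\,u(x)u(x')\,d\mu(x)\,d\mu(x').
\]
This tends to zero as $s\to\infty$, because $\mu$ has no atoms. The coordinates of $w(x)(1,x)\ell_\omega(x)/Z(\omega)$, for $\omega\in K$, form a compact subset of $C(\X)$. It therefore suffices to treat a finite net of functions $u$, and a single $k$ serves them all.

\subsubsection*{The minimizer}
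Fix $\omega\in K$. Up to a term that does not depend on $z$, the conditional distortion $\E[\Delta(X,z)|\omega]$ equals $\mathcal R_0(z)+\mathcal R_1(z)$, where
\[
\mathcal R_i(z)=\|\phi_i(z)\|^2-2\langle\phi_i(z),\bar\phi_i\rangle\ \ge\ -\|\bar\phi_i\|^2 .
\]
Let $\mathcal R^*=2-2\langle\sigma(\lambda^*,\alpha^*),\Phi'\rangle$. For $z\notin U$ we have $\phi_0(z)=(g(z),b(z))$. Since $g(z)$ is a convex combination of values of $\sigma$, property $(\ast)$ and the bound on $b'$ give
\begin{equation}\label{eq:risk}
\mathcal R_0(z)\ge\mathcal R^*+\dist(z,E)\qquad(z\notin U).
\end{equation}
Choose $B$ so that $(B-1)^2-1-\|\bar\phi_0\|^2>\mathcal R^*$ throughout $K$. Then choose $k$ so that $\|\bar\phi_1\|^2<\min\{1,\dist(U',E)\}$ throughout $K$. There are three cases.
\begin{itemize}
\item If $z\in U$, then $\mathcal R_1(z)\ge(B-1)^2-1$, so $\mathcal R_0+\mathcal R_1>\mathcal R^*$.
\item If $z\in U'\setminus U$, then $\mathcal R_1(z)>-\dist(z,E)$, so $\mathcal R_0+\mathcal R_1>\mathcal R^*$ by \eqref{eq:risk}.
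\item If $z\notin U'$, then $\mathcal R_1(z)=0$. By \eqref{eq:risk} and $(\ast)$ we have $\mathcal R_0(z)\ge\mathcal R^*$, with equality exactly when $z\in E$ and $\iota(z)=(\lambda^*,\alpha^*)$.
\end{itemize}
Hence, whenever $\omega\in K$ and $(\lambda^*,\alpha^*)\in\iota(E)$, the conditional distortion has the unique minimizer $\iota^{-1}(\lambda^*,\alpha^*)$, which lies in $Q_C$. The set $\iota(E)$ has measure at least $1-2\delta$, so by \eqref{eq:law} this event has probability $1-O(\delta)$ for every $A$.

Every minimizer $\hat X$ of $\Delta$ equals $\iota^{-1}(\lambda^*,\alpha^*)$ almost surely on that event. As $\iota^{-1}$ carries $\nu\otimes|\cdot|$ to $\mu$, \eqref{eq:law} gives $\dTV(\mu,p_{\hat X})=O(\delta)$. As $\hat X\in Q_C$ on that event, \eqref{eq:C} gives $\E_A[\rho(X,\hat X)]\le D^\rho_{\max}(A)+O(\delta)$. Taking $\delta$ small in terms of $d$ and $\varepsilon$ proves the theorem. \qed

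\section{Proof of Theorem~\ref{thm:universal}}\label{ap:universal}

In this appendix, implied constants are absolute, and distances between images are in the maximum norm.

\subsubsection*{Construction}
The $m$ points of $\{0,\frac1n,\dots,1\}^d$ will be called nodes. Define $f(x)\in\R^m$ by $f_a(x)=\prod_i(1-n|x_i-a_i|)_+$. This is a probability vector on the nodes within $1/n$ of $x$, and $\sum_aaf_a(x)=x$. Put $\pi=\E[f(X)|Y]$, so that $\sum_aa\pi_a=X^*$.

Let $h=t/m$, so that $\eta=h^2/(n^2m)$. Shift the lattice $h\Z^m$ by a uniform vector in $[0,h)^m$. A \emph{site} is a point $q$ of the shifted lattice for which some probability vector $\bar q$ satisfies $\|q-\bar q\|_\infty\le h/2$. Fix one such $\bar q$ for each site. Independently for each site, draw a node $a_q\sim\bar q$, and then draw $z_q$ uniformly from the images within $1/n$ of $a_q$.

Let $B_q\subset\X$ be the ball of radius $r$ around $z_q$. Here $r$ is the smaller of a constant $r_0\le1/n$ and one third of the least distance between the points $z_q$. The balls are disjoint, and we denote their union by $B$. The number of sites is bounded in terms of $(d,n,t)$, and each $z_q$ has density at most $n^d$. We can therefore fix $r_0$, depending only on $(d,n,t)$, so that $p_X(B)$ has mean at most $\eta$ for every source.

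Outside $B$, set $\phi_0(x)=(f(x),0)\in\R^{m+1}$. Inside $B_q$, as $\|x-z_q\|_\infty/r$ passes through $1,\frac23,\frac13,0$, let $\phi_0(x)$ interpolate linearly through
\[
(f(x),0),\qquad(f(x),2),\qquad(q,2),\qquad(q,0).
\]
This map is continuous. Since $\|q\|\le1+h\sqrt m/2\le\frac32$, we have $\|\phi_0\|\le\frac52$. Let $\phi(x)=(\phi_0(x),\sqrt{\eta/d}\,x)/\sqrt{26}$. It is injective, and its feature distortion $\Delta$ is at most $1$.

\subsubsection*{Near-minimizers follow the nearest site}
Let $Q$ be the lattice point nearest to $\pi$, which is a site. Put $\Psi(z)=\|\phi_0(z)-(\pi,0)\|^2$, so that $\Psi(z_Q)=\|Q-\pi\|^2\le mh^2/4$. Up to a term that does not depend on $z$,
\[
26\,\E[\Delta(X,z)|Y]=\Psi(z)+O\big(\eta+\PP(X\in B|Y)\big).
\]
An estimator within $\eta$ of $D^\Delta_{\min}$ therefore satisfies $\E[\Psi(\hat X)-\min\Psi]=O(\eta+p_X(B))$. By Markov's inequality, the relation
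\begin{equation}\label{eq:near}
\Psi(\hat X)<\Psi(z_Q)+n\eta
\end{equation}
fails with probability $O(\eta+p_X(B))/(n\eta)$, a bound whose mean is $O(1/n)$.

With probability at least $1-1/n$ over the shift and $Y$, we have $\|Q-\pi\|_\infty\le\frac h2-\frac h{2nm}$. In that case every other site $q$ satisfies
\begin{equation}\label{eq:margin}
\|q-\pi\|^2\ge\|Q-\pi\|^2+h^2/(nm)=\Psi(z_Q)+n\eta .
\end{equation}
Suppose that \eqref{eq:near} and \eqref{eq:margin} hold. Then $\Psi(\hat X)\le mh^2<1$, so the last coordinate of $\phi_0(\hat X)$ is not $2$. Two possibilities remain.
\begin{itemize}
\item $\hat X\in B_q$, and the first block of $\phi_0(\hat X)$ is $q$. Then $q=Q$ by \eqref{eq:near} and \eqref{eq:margin}, so $\|\hat X-a_Q\|_\infty\le2/n$.
\item The first block of $\phi_0(\hat X)$ is $f(\hat X)$. Then $\|f(\hat X)-\pi\|_1\le mh=t$. This gives $\|\hat X-X^*\|_\infty\le t$ and $\sum_a\pi_a\|a-X^*\|_\infty\le1/n+2t$. The last inequality defines an event that depends only on $Y$. Since $\|\bar Q-\pi\|_1\le t$, the mean of $\|a_Q-X^*\|_\infty$ on that event is at most $1/n+3t$.
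\end{itemize}
As $t\le1/n$ and $\X$ has diameter $1$, we conclude that $\E\|\hat X-a_Q\|_\infty$ is bounded, for all the estimators under consideration, by one random variable with mean $O(1/n)$.

\subsubsection*{The nearest site samples the posterior}
Round $X$ and $\tilde X$ to random nodes drawn from $f(X)$ and $f(\tilde X)$. This moves each of them by at most $1/n$. The pairs $(X,a_Q)$ and $(X,\tilde X)$ then have the probability tables
\[
\hat P=\sum_q\E_Y[\pi\mathbf 1\{Q=q\}]\otimes\delta_{a_q}\qquad\text{and}\qquad\tilde P=\E_Y[\pi\otimes\pi].
\]
Condition on the shift. The mean of $\hat P$ is $\E_Y[\pi\otimes\bar Q]$, which is within $t$ of $\tilde P$ in $\ell_1$. The summands of $\hat P$ are independent, and the $q$th has Euclidean norm at most $\PP(Q=q)$. The total variance of $\hat P$ is thus at most $\sum_q\PP(Q=q)^2$.

Two measurements with the same $Q$ have vectors $\pi$ within $t$ in $\ell_1$, and hence posterior means within $t$. Therefore $\sum_q\PP(Q=q)^2\le\chi(t)$. The tables have $m^2$ entries, so the mean of $\|\hat P-\tilde P\|_1$ is at most $t+m\sqrt{\chi(t)}$. This $\ell_1$ distance bounds the $W_1$ distance between the tables, and the triangle inequality completes the proof. \qed

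\section{Proof of Theorem~\ref{thm:precision}}\label{ap:precision}

We draw the source at random, and show that a small cube containing a nearly optimal output can be named without looking at the source.

Let $a=1+1/(\sigma\sqrt{2\pi})$, $b=\lceil16a^2\rceil$, $M=b^d$ and $g=22b^2$. Divide $\X$ into $g^d$ closed cubes of side $1/g$. Draw cubes $S=(S_1,\dots,S_M)$ independently and uniformly, and let $\mu_S$ be the average of the uniform distributions on them. Let $\varphi$ be the density of $\sigma W$, and put $w(y)=\max_{x\in\X}\varphi(y-x)$. This function is a product over the coordinates, and $\int w\,dy=a^d$.

Fix $\Delta$. For each cube $u$ define
\[
L_u(S,y)=\min_{z\in u}\int\Delta(x,z)\,\varphi(y-x)\,d\mu_S(x).
\]
For the source $\mu_S$ we have $D^\Delta_{\min}=\int\min_uL_u\,dy$. Changing one $S_i$ changes $L_u$ by at most $w(y)/M$. By the bounded differences inequality, $L_u-\E_SL_u$ is sub-Gaussian with variance factor $w(y)^2/(4M)$. The expected maximum of $k$ centered sub-Gaussian variables with variance factor $v$ is at most $\sqrt{2v\log k}$ (see \cite[Sections 2.5 and 6.1]{blm} for both facts). Hence
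\[
\E_S\max_u\,(\E_SL_u-L_u)\le w(y)\sqrt{\frac{d\log g}{2M}} .
\]

Let $u^*(y)$ minimize $\E_SL_u(S,y)$, and note that it does not depend on $S$. Consider the estimator that outputs the best point of $u^*(y)$ for the source $\mu_S$. Its excess distortion, averaged over $S$, is
\begin{equation}\label{eq:excess}
\int\Big(\min_u\E_SL_u-\E_S\min_uL_u\Big)dy\le a^d\sqrt{\frac{d\log g}{2M}}\le4^{-d}\sqrt{\frac{d\log g}2}.
\end{equation}

The cubes within Euclidean distance $\sqrt d/g$ of $u^*(y)$ lie in a ball of radius $\frac52\sqrt d/g$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $11^d$ such cubes. For fixed $y$, the probability that some $S_i$ is among them is at most $M(11/g)^d$. The density of $Y$ is at most $w$ for every $S$. Therefore
\begin{equation}\label{eq:far}
\E_S\,\PP\big(\dist(\hat X,\operatorname{supp}\mu_S)<\sqrt d/g\big)\le a^dM(11/g)^d\le2^{-d}.
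\end{equation}

By Markov's inequality, with probability at least $\frac12$ over $S$, the excess distortion and the probability in \eqref{eq:far} are both at most four times the bounds in \eqref{eq:excess} and \eqref{eq:far}. This is true for every $\Delta$. By Fubini's theorem, there is a fixed $S$ for which it holds with probability at least $\frac12$ over $\Delta$. For large $d$, four times the bound in \eqref{eq:excess} is below $2^{-d}$, and the theorem follows with $c=1/g$. \qed

\medskip
It remains to justify the statement that \eqref{eq:tolerance} applies to the sources $\mu_S$ with $\beta$ depending only on $\sigma$. Given $Y=y$ and the cube that contains $X$, the first pixel is a Gaussian truncated to an interval of length $1/g$. Its density is at least $e^{-(|y_1|+1)/\sigma^2}$ times the uniform density on that interval. Hence
\[
\frac{\partial X_1^*}{\partial y_1}=\frac{\operatorname{Var}(X_1|Y=y)}{\sigma^2}\ge\frac{e^{-(|y_1|+1)/\sigma^2}}{12g^2\sigma^2}.
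\]
Given $X$ and $Y_2,\dots,Y_d$, the variable $Y_1$ is $\mathcal N(X_1,\sigma^2)$. The ratio of its density to the right-hand side is bounded in terms of $\sigma$ alone. By a change of variables, so is the density of $X^*_1$.

\end{document}
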